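# How Imaginary Must the 0-Nearest Neighbour Be? Minimax Bias under a Range Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale $k$-nearest neighbour (MS-$k$-NN) removes the bias of $k$-NN by extrapolating to an imaginary $0$-NN. Its weights are partly negative, so the estimated probability can leave $[0,1]$. We ask how much bias can be removed by any estimator whose values stay in $[-\kappa,1+\kappa]$. We consider $\beta$-Hölder label probabilities, $\beta>2$, at a fixed query in dimension $d$.

For $\kappa=0$ we prove that the minimax bias has the exact order $\min\{n^{-2/d},n^{-\beta/(2\beta+d-2)}\}$. Thus, for $d\le4$, no probability-valued estimator improves on the label of the single nearest neighbour, however large $\beta$ is. For $\kappa>0$ we determine the minimax bias up to logarithmic factors, except in a window $\kappa\asymp n^{-2/d}$, across which it drops by a power of $n$. All the rates are attained by $1$-NN or by clipped variants of MS-$k$-NN.

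## 1 Introduction

Estimating the label probability $\eta(x)=\mathbb P(Y=1\mid X=x)$ is the first step of many classifiers. The estimates are also used for their own sake: they are averaged over subsamples or machines, and they serve as coins for imputing missing labels. In such uses the relevant error is the bias, which averaging does not reduce.

The $k$-nearest neighbour ($k$-NN) estimator has bias $O((k/n)^{2/d})$, and in general smoothness beyond $\beta=2$ does not improve this. Samworth (2012) showed that weights of both signs cancel the leading terms. Okuno and Shimodaira (2020) obtained such weights by regressing several $k$-NN estimators on even powers of the radius and reading off the intercept. They call this method multiscale $k$-NN (MS-$k$-NN), and its output an imaginary $0$-NN. With boundedly many neighbours, cancellation of this kind gives bias $O(n^{-\beta/d})$.

The imaginary neighbour, however, may report a negative probability. One can clip the estimate, or extrapolate through a logistic link (Cao et al., 2021). Both operations are nonlinear and create a bias of their own.

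**Current issue:** Negative *weights* are known to be necessary for a weighted average to cancel the bias. It does not follow that negative *values* are necessary, because a nonlinear estimator might cancel the same terms and remain in $[0,1]$. To our knowledge, it has not been asked whether this is possible, or how far outside $[0,1]$ an estimator must go.

**Contribution of this paper:** We answer both questions, with lower bounds that hold for all estimators (Theorem 1). The rates are listed in Table 1, where

$$\psi_n:=\min\{n^{-2/d},\,n^{-\beta/(2\beta+d-2)}\}.$$

A probability-valued estimator can beat the order of the $1$-NN bias if and only if $(\beta-2)(d-4)>4$. Permitting an overshoot of a large constant times $n^{-2/d}$ lowers the minimax bias by a power of $n$ in every dimension. To attain this gain we introduce *anchored* MS-$k$-NN, which mixes the nearest label with an extrapolation beyond zero. For $\kappa=0$ we also find the exact order for any number of classes (Theorem 2). Further related works are discussed in Supplement A.

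**Table 1: Worst-case bias.** The first three rows are guarantees that follow from existing methods. The last three are the minimax rates proved here.

| Estimator | Overshoot $\kappa$ | Bias |
|---|---|---|
| $1$-NN | $0$ | $n^{-2/d}$ |
| Risk-optimal estimator, clipped | $0$ | $n^{-\beta/(2\beta+d)}$ |
| Real-valued weights, bounded $k$ | $O(1)$ | $n^{-\beta/d}$ |
| **Best possible** | $\kappa\ll\psi_n$ | $\psi_n$ |
| **Best possible**$^\dagger$ | $\psi_n\lesssim\kappa\ll n^{-2/d}$ | $(n\kappa^2)^{-\beta/(d-2)}$ |
| **Best possible**$^\dagger$ | $n^{-2/d}\ll\kappa\le1$ | $n^{-\beta/d}\kappa^{-(\beta-2)/(d+2)}$ |

$^\dagger$Up to logarithmic factors.

## 2 Preliminaries

### 2.1 Problem setting

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, with the query at its centre $0$. Let $\nu$ be the uniform probability measure on $\mathcal X$. The sample $\mathcal D_n$ consists of $n$ independent copies of $(X,Y)\in\mathcal X\times\{0,1\}$, where $X$ has density $\mu$ with respect to $\nu$ and $\eta(x)=\mathbb E(Y\mid X=x)$.

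For $\kappa\in[0,1]$, let $\mathcal T_\kappa$ be the set of all measurable functions $T=T(\mathcal D_n)$ with values in $[-\kappa,1+\kappa]$. With the class $\mathcal P$ of Section 2.3, the *minimax bias* is

$$\mathsf B_n(\kappa):=\inf_{T\in\mathcal T_\kappa}\ \sup_{(\mu,\eta)\in\mathcal P}|\mathbb ET-\eta(0)|.$$

An estimator $T\in\mathcal T_0$ can be tossed as a coin. Its bias is then the total variation distance between the law of the resulting label and that of a true label at the query. So $\mathsf B_n(0)$ measures how nearly the $0$-NN can be made a real observation.

### 2.2 Notation

The sample is ordered so that $\|X_{(1)}\|\le\dots\le\|X_{(n)}\|$ in the Euclidean norm. We write $B_r=\{x:\|x\|\le r\}$, so that $\nu(B_r)=r^d$ for $r\le1$. We also write $x_\pm=\max\{\pm x,0\}$, and $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$. The *overshoot* of a number $x$ is $\operatorname{ov}(x):=x_-+(x-1)_+$.

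Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(d,\beta,L)$ unless stated otherwise. We assume throughout that $n$ exceeds such a constant.

### 2.3 Conditions

**Definition 1 (Hölder norm).** With $s=\lceil\beta\rceil-1$, let

$$\|f\|_\beta:=\max_{|i|\le s}\sup_{\mathcal X}|D^if|+\max_{|i|=s}\sup_{x\ne x'}\frac{|D^if(x)-D^if(x')|}{\|x-x'\|^{\beta-s}}.$$

**Definition 2 (The class $\mathcal P$).** Fix $\beta>2$ and $L\ge2$. The class $\mathcal P$ consists of the pairs $(\mu,\eta)$ with $\|\mu\|_\beta\le L$, $\mu\ge1/L$, $0\le\eta\le1$ and $\|\eta\|_\beta\le L$.

These are uniform versions of the smoothness and strong density conditions of Okuno and Shimodaira (2020).

## 3 $k$-NN estimators and their bias

### 3.1 Bias of unweighted $k$-NN

Let $\hat\eta_k:=k^{-1}\sum_{i\le k}Y_{(i)}$. Put $F(r)=\mathbb P(X\in B_r)$. Let $\pi(u):=\mathbb E(Y\mid X\in B_{F^{-1}(u)})$ be the label probability in the ball of mass $u\in(0,1]$. Define

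$$C:=\lceil\beta/2\rceil-1,\qquad G_c(k):=\frac{\Gamma(k+1+2c/d)}{\Gamma(k+1)}.$$

The following is Theorem 1 of Okuno and Shimodaira (2020) at an interior point, with the radius replaced by the mass. Supplement B gives a proof with the uniformity that we need.

**Proposition 1.** Let $\mu$ be as in Definition 2, and let $\Lambda:=\|\eta\|_\beta\le L+1$. There are coefficients $|b_c|\lesssim\Lambda$ such that, for $u\in(0,1]$ and $1\le k<n$,

$$\pi(u)=\eta(0)+\sum_{c=1}^Cb_cu^{2c/d}+O(\Lambda u^{\beta/d}),\tag{1}$$

$$\mathbb E\hat\eta_k=\eta(0)+\sum_{c=1}^Cb_c\frac{G_c(k)}{G_c(n)}+O\big(\Lambda(k/n)^{\beta/d}\big).\tag{2}$$

In particular, $\hat\eta_1=Y_{(1)}$ has bias $O(\Lambda n^{-2/d})$.

### 3.2 Bias of weighted $k$-NN

Suppose that $\sum_vz_v=1$ and $\sum_vz_vG_c(k_v)=0$ for $c=1,\dots,C$. Then (2) gives

$$\Big|\mathbb E\sum_vz_v\hat\eta_{k_v}-\eta(0)\Big|\lesssim\Lambda\sum_v|z_v|(k_v/n)^{\beta/d}.\tag{3}$$

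Moment conditions of this kind appear in Samworth (2012) and, with Gamma ratios, in Berrett, Samworth and Yuan (2019). Since $G_1>0$, some $z_v$ must be negative.

## 4 Proposed anchored multiscale $k$-NN

We define the estimator in Section 4.1 and bound its overshoot in Section 4.2. The main theorem is in Section 4.3, and two variations of the problem follow in Section 4.4.

### 4.1 Anchored multiscale $k$-NN

**Underlying idea:** The bias of $1$-NN is about $k^{-2/d}$ times that of $k$-NN. It can therefore be cancelled by handing a share $k^{-2/d}$ of the total weight to an estimator at scale $k$ that extrapolates *past* zero. Each further label then carries a weight of size only $k^{-1-2/d}$. These weights have a positive total, so the mixture rarely overshoots by more than a few of them.

**Definition:** Let $V=C+1$, $Vk<n$ and $\omega\in[k^{-2/d},1]$. Set

$$\hat\eta_{k,\omega}:=(1-\omega)Y_{(1)}+\omega W,\qquad W:=\sum_{v=1}^Vz_v\hat\eta_{vk},$$

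where $z$ solves

$$\sum_vz_v=1,\qquad\sum_vz_vG_c(vk)=-\frac{1-\omega}{\omega}G_c(1)\quad(c=1,\dots,C).\tag{4}$$

For $\omega=1$, $W$ is the intercept of the regression of $\hat\eta_k,\dots,\hat\eta_{Vk}$ on $G_1,\dots,G_C$. This is MS-$k$-NN with deterministic predictors in place of the powers of the radius. For $\omega<1$, the same fit is evaluated at negative values of the predictors. We call $\omega=k^{-2/d}$ the *anchored* case.

Divide the $c$-th equation of (4) by $k^{2c/d}$. The right-hand sides are then bounded, and the matrix tends to the Vandermonde matrix $(v^{2c/d})_{0\le c\le C,\,1\le v\le V}$ as $k\to\infty$. Hence there is a constant $k_0\ge2$ such that, for $k\ge k_0$, the solution exists and $\sum_v|z_v|\lesssim1$. We always take $k\ge k_0$.

### 4.2 Bias and overshoot

**Proposition 2.** Under the assumptions of Proposition 1, put $h=(k/n)^{1/d}$. The bias of $\hat\eta_{k,\omega}$ is $O(\Lambda\omega h^\beta)$. For $2\le q\le k$,

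$$\|W_-\|_{L^q}\lesssim\Lambda h^\gamma+h\sqrt{\Lambda q/k}+q/k,\tag{5}$$

where $\gamma=\beta$ if $\omega=1$, and $\gamma=2$ otherwise.

The proof is in Supplement B. Note that $\operatorname{ov}(\hat\eta_{k,\omega})\le\omega\operatorname{ov}(W)$. Applying (5) to both $Y$ and $1-Y$, we obtain on $\mathcal P$

$$\operatorname{ov}(\hat\eta_{k,\omega})\lesssim\omega\ \text{ surely},\qquad\|\operatorname{ov}(\hat\eta_{k,\omega})\|_{L^q}\lesssim\omega\big(h^\gamma+h\sqrt{q/k}+q/k\big).\tag{6}$$

### 4.3 Convergence rate of the minimax bias

Observe that $\psi_n=n^{-2/d}$ if and only if $(\beta-2)(d-4)\le4$.

**Theorem 1 (Minimax bias).** There are constants $0<c_*<1<K_*$ with the following properties.

(i) If $0\le\kappa\le c_*\psi_n$, then $\mathsf B_n(\kappa)\asymp\psi_n$.

(ii) If $(\beta-2)(d-4)>4$ and $c_*\psi_n\le\kappa\le c_*n^{-2/d}$, then

$$(n\kappa^2\log n)^{-\beta/(d-2)}\lesssim\mathsf B_n(\kappa)\lesssim(n\kappa^2/\log n)^{-\beta/(d-2)}.$$

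(iii) If $K_*n^{-2/d}\le\kappa\le1$, then

$$n^{-\beta/d}\Big(\frac1\kappa\Big)^{\frac{\beta-2}{d+2}}\lesssim\mathsf B_n(\kappa)\lesssim n^{-\beta/d}\Big(\frac{\log n}\kappa\Big)^{\frac{\beta-2}{d+2}}.$$

The lower bounds hold even if $\mu\equiv1$ is known. The upper bounds are attained by $Y_{(1)}$ or by $\hat\eta_{k,\omega}$ clipped to $[-\kappa,1+\kappa]$, with $\omega=1$ in (i) and (ii) and $\omega=k^{-2/d}$ in (iii).

*Sketch of proof:* The upper bounds balance the bias in Proposition 2 against the cost of clipping, which (6) controls.

For the lower bounds, take $\eta$ with a quadratic minimum near the value $0$ at the query. Then $T+\kappa$ is nonnegative and bounded, and has a small mean. We show in three ways that such a mean cannot follow $\eta(0)$. In (i), it is nearly log-convex in $\eta(0)$, whereas $\eta(0)$ itself is not. In (ii), its derivative is limited by the upper tail of the score. In (iii), it cannot fall much when $\eta$ is lowered only on a ball that is usually empty. Supplement C contains the full proof. ∎

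**Corollary 1.**

(a) A $[0,1]$-valued estimator with worst-case bias $o(n^{-2/d})$ exists if and only if $(\beta-2)(d-4)>4$.

(b) For all $d\ge1$ and $\beta>2$, the ratio $\mathsf B_n(c_*n^{-2/d})/\mathsf B_n(K_*n^{-2/d})$ grows at least as a positive power of $n$.

*Proof.* Part (a) is Theorem 1(i) with $\kappa=0$. For (b), up to logarithms, the denominator decays with exponent $\frac2d+\frac{\beta-2}{d+2}$. This exceeds both $\frac2d$ and $\frac\beta{d+2}$. The numerator decays with exponent $\frac2d$ in case (i), and with exponent $\frac{\beta(d-4)}{d(d-2)}<\frac\beta{d+2}$ in case (ii). ∎

Part (a) covers logistic extrapolation, local likelihood and every other method that returns a probability, including methods that use the coordinates of the $X_i$.

### 4.4 Many classes, and probabilities away from 0 and 1

Now let $Y\in\{1,\dots,m\}$, with class probabilities satisfying $\sum_y\|\eta_y\|_\beta\le L$ and with $\mu$ as in Definition 2. Let $\mathsf B_{n,m}$ be the minimax value of $\sum_y|\mathbb ET_y-\eta_y(0)|$ over estimators $T$ with values in the probability simplex.

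**Theorem 2.** Uniformly in $m\ge2$,

$$\mathsf B_{n,m}\asymp\psi_{n,m}:=\min\{n^{-2/d},\,(m/n)^{\beta/(2\beta+d-2)}\}.$$

Hence the nearest label is rate-optimal, for every $d$ and $\beta$, once $m\ge n^{1-4/d}$.

In the binary problem, the cost of the range constraint comes entirely from probabilities near $0$ or $1$.

**Proposition 3.** Fix $\epsilon\in(0,1/2)$ and restrict $\mathcal P$ to $\eta(0)\in[\epsilon,1-\epsilon]$. The minimax bias over $\mathcal T_0$ is then of exact order $n^{-\beta/d}$, with constants depending also on $\epsilon$.

Both results are proved in Supplement D.

## 5 Conclusion and future works

We determined the price, in bias, of keeping an estimated probability in or near $[0,1]$. Negative values are necessary for any estimator whose worst-case bias is $o(\psi_n)$. For each overshoot covered by Theorem 1, the nearest label or a clipped multiscale estimator is optimal up to logarithms. Clipping does not alter the plug-in classifier, so these limits concern the probability estimate and do not conflict with known rates for the excess risk.

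Three matters remain open: the logarithms in Theorem 1(ii) and (iii), the transition inside the window $c_*<\kappa n^{2/d}<K_*$, and the corresponding rates when the absolute bias is integrated over a random query.

---

# Supplementary Material

## A Related works

**Signed bias reduction.** Besides the works cited in Section 3, Demirkaya et al. (2024) cancel the leading bias by combining two subsampled nearest neighbour estimators with weights of opposite signs.

**Nonnegative bias reduction.** In density estimation, Terrell and Scott (1980) and Jones, Linton and Nielsen (1995) reduce the bias by multiplicative corrections, with expansions at points of positive density. Hall and Murison (1993) study the removal of negative parts. Han et al. (2020) point out the difficulty that smoothness above two causes where a density is small, and Patschkowski and Rohde (2016) study the risk in such regions. We are not aware of a minimax bias under a range constraint in this literature.

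**Limits on unbiasedness.** Hoeffding (1984), Keane and O'Brien (1994) and Jacob and Thiery (2015) study when exactly unbiased estimators with a prescribed range exist. The boundary of the range is a known obstruction there, and Theorem 1 quantifies it in a nonparametric problem. Derumigny and Schmidt-Hieber (2023) trade the bias against the variance instead of the range. Sen et al. (2017) give an upper bound on the total variation error of copying the nearest label.

## B Proofs of Propositions 1 and 2

### B.1 Preliminaries

For $1\le j<n$, let $U_j=F(\|X_{(j+1)}\|)$, which has the $\mathrm{Beta}(j+1,n-j)$ distribution. Given $U_j$, the $j$ nearest observations form an unordered independent sample from the ball of mass $U_j$. Thus

$$j\hat\eta_j\mid U_j\ \sim\ \mathrm{Bin}(j,\pi(U_j)).\tag{7}$$

Put $u_j=(j+1)/n$. Binomial Chernoff bounds give

$$\mathbb P(|U_j/u_j-1|>t)\le2\exp(-j\min\{t,t^2\}/4).$$

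Hence $\|U_j/u_j-1\|_{L^q}\lesssim\sqrt{q/j}+q/j$ for all $q\ge2$. For fixed $s>0$ and $x\ge0$ we have $|x^s-1|\lesssim|x-1|+|x-1|^{\max\{s,1\}}$. Therefore, for $2\le q\le j$ and with constants depending on $s$,

$$\|U_j^s\|_{L^q}\lesssim(j/n)^s,\qquad\|U_j^s-\mathbb EU_j^s\|_{L^q}\lesssim(j/n)^s\sqrt{q/j}.\tag{8}$$

### B.2 Proof of Proposition 1

Integrate the Taylor expansion of a function $f$ over $B_r$. The odd terms vanish, so $r^{-d}\int_{B_r}f\,d\nu$ equals a polynomial of degree at most $C$ in $r^2$, with constant term $f(0)$, plus $O(\|f\|_\beta r^\beta)$.

Apply this to $\eta\mu$ and $\mu$. We have $r^{-d}F(r)\in[1/L,L]$, the maps $x\mapsto1/x$ and $x\mapsto x^{-2/d}$ are smooth on this interval, and $2C+2\ge\beta$. With $u=F(r)\asymp r^d$, it follows that

$$\pi(u)=\eta(0)+r^2Q_1(r^2)+O(\Lambda r^\beta),\qquad r^2=u^{2/d}\{Q_2(r^2)+O(r^\beta)\}.$$

Here $Q_1$ and $Q_2$ are polynomials with coefficients $O(\Lambda)$ and $O(1)$, respectively. Substituting the second identity into itself $C$ times expresses $r^2$ as a polynomial in $u^{2/d}$ without constant term, up to $O(u^{\beta/d})$. Inserting this in the first identity proves (1).

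By (7), $\mathbb E\hat\eta_k=\mathbb E\pi(U_k)$. The Beta moments satisfy $\mathbb EU_k^{2c/d}=G_c(k)/G_c(n)$ and $\mathbb EU_k^{\beta/d}\lesssim(k/n)^{\beta/d}$, which proves (2). ∎

### B.3 Proof of Proposition 2

By (3) and (4), the bias is $O(\Lambda n^{-\beta/d}+\Lambda\omega h^\beta)$. The second term dominates because $\omega\ge k^{-2/d}$.

For (5), put

$$p=\eta(0),\quad\pi_v=\pi(U_{vk}),\quad\xi_v=\hat\eta_{vk}-\pi_v,\quad\zeta=\sum_vz_v(\pi_v-p),\quad Z=\sum_v|z_v|.$$

Then $W=\zeta+\sum_v\frac{|z_v|}Z\{p+\operatorname{sgn}(z_v)Z\xi_v\}$, and so

$$W_-\le|\zeta|+\sum_v(Z|\xi_v|-p)_+.$$

Let $e_v=|\pi_v-p|\lesssim\Lambda U_{vk}^{2/d}$. By (7) and Bernstein's inequality, given $U_{vk}$, with probability at least $1-2e^{-t}$,

$$|\xi_v|\le\sqrt{2pt/k}+\sqrt{2e_vt/k}+t/k.$$

Since $Z\sqrt{2pt/k}\le p+Z^2t/(2k)$, on this event

$$(Z|\xi_v|-p)_+\lesssim\sqrt{e_vt/k}+t/k.$$

Integrating this tail bound and then using (8) gives

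$$\|(Z|\xi_v|-p)_+\|_{L^q}\lesssim h\sqrt{\Lambda q/k}+q/k.$$

By (1) and (8), we always have $\|\zeta\|_{L^q}\lesssim\Lambda h^2$. If $\omega=1$, then $\sum_vz_v\mathbb EU_{vk}^{2c/d}=0$ for $c=1,\dots,C$, so each power of $U_{vk}$ in the polynomial part of $\zeta$ may be centred. Then (8) gives $\|\zeta\|_{L^q}\lesssim\Lambda h^\beta+\Lambda h^2\sqrt{q/k}$. The last term is $O(h\sqrt{\Lambda q/k})$. ∎

## C Proof of Theorem 1

### C.1 Upper bounds

Clipping $T$ to $[-\kappa,1+\kappa]$ changes its mean by at most $\mathbb E(\operatorname{ov}(T)-\kappa)_+$. Every $k$ chosen below is $o(n)$, so $Vk<n$.

**Case (i).** If $\psi_n=n^{-2/d}$, use $Y_{(1)}$. Otherwise take $\omega=1$ and $k=\lceil n^{(2\beta-2)/(2\beta+d-2)}\rceil$, so that $h^\beta\asymp\psi_n$ and $k\asymp h^{2-2\beta}$. By Proposition 2 and (6) with $q=2$, the clipped estimator has bias

$$O(h^\beta+hk^{-1/2}+k^{-1})=O(h^\beta+h^{2\beta-2})=O(\psi_n).$$

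This bound holds for every $\kappa\ge0$.

In the other two cases, let $q=\lceil\beta\log n\rceil$ and let $K\ge k_0$ be a large constant. Suppose that

$$\|\operatorname{ov}(\hat\eta_{k,\omega})\|_{L^q}\le\kappa/e.\tag{9}$$

By Markov's inequality, clipping then occurs with probability at most $e^{-q}\le n^{-\beta}$. The overshoot is bounded, so the clipped estimator has bias $O(\omega h^\beta+n^{-\beta})=O(\omega h^\beta)$. It therefore suffices to verify (9).

**Case (ii).** Here $d\ge5$ and $\psi_n=n^{-\beta/(2\beta+d-2)}$. Define $h_0$ by $h_0^{d-2}=Kq/(n\kappa^2)$. The claim is that $\mathsf B_n(\kappa)\lesssim h_0^\beta$. If $h_0^\beta\ge\psi_n$, this follows from case (i).

Otherwise $h_0^{2\beta+d-2}\le1/n$, which gives $h_0^\beta\le\kappa/\sqrt K$. Since $n\kappa^{d/2}\le1$, we have $h_0^{d-2}\ge\kappa^{d/2-2}\ge\kappa^{(d-2)/2}$, that is, $h_0^2\ge\kappa$. Take $\omega=1$ and $k=\lceil nh_0^d\rceil$. Then

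$$k\ge Kqh_0^2/\kappa^2\ge Kq/\kappa\ge q,\qquad h_0\le h\le2h_0.$$

Each of $h^\beta$, $h\sqrt{q/k}$ and $q/k$ is thus $O(\kappa/\sqrt K)$, with constants independent of $K$. So (6) gives (9) for large $K$.

**Case (iii).** Take $\omega=k^{-2/d}$.

If $\kappa^{-d/2}\le q$, let $k=\lceil K\kappa^{-d/2}\rceil$. The sure bound in (6) gives (9).

If $\kappa^{-d/2}>q$, let $k=\lceil K(q/\kappa)^{d/(d+2)}\rceil$, which is at least $q$. The moment bound in (6) gives

$$\|\operatorname{ov}(\hat\eta_{k,\omega})\|_{L^q}\lesssim k^{-2/d}(h^2+q/k)=n^{-2/d}+qk^{-1-2/d}\le\kappa/K_*+\kappa/K.$$

This yields (9) for large $K$ and $K_*$.

In both situations $k\lesssim(q/\kappa)^{d/(d+2)}$. The claim follows from $\omega h^\beta=n^{-\beta/d}k^{(\beta-2)/d}$. ∎

### C.2 Preliminaries for the lower bounds

From now on $\mu\equiv1$. For $T\in\mathcal T_\kappa$, put $\varphi=T+\kappa\in[0,3]$.

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ supported in $B_1$, with $\chi(0)=1$. For $r\in(0,1]$ and $t\in[0,2]$, define

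$$\delta=r^\beta,\qquad\Delta=\lambda\delta,\qquad\eta_t(x)=\lambda\|x\|^2+t\Delta\chi(x/r).\tag{10}$$

The constant $\lambda\in(0,1/2]$ is chosen so that $\eta_t$, $\lambda r^\beta\chi(x/r)$ and $\lambda r^\beta\chi(x/r)\|x/r\|^2$ all have Hölder norm at most $1/2$, for all such $r$ and $t$. This is possible by scaling.

Let $p_t$ be the density of one observation under $\eta_t$, and let $\mathbb E_t$ be the corresponding expectation. For $t\in[1,2]$, the score $w=\partial_t\log p_t$ is

$$w(x,1)=\frac{\Delta\chi(x/r)}{\eta_t(x)},\qquad w(x,0)=-\frac{\Delta\chi(x/r)}{1-\eta_t(x)}.$$

**Lemma 1.** For $t\in[1,2]$ and $a>0$,

$$\mathbb E_tw^{2d+2}\lesssim\Delta\delta^{d/2},\qquad\mathbb E_t[w\mathbb 1(w>a)]\le\Delta(\delta/a)^{d/2},\qquad\mathbb E_tw^2\le2\Delta.$$

If $d\ge3$, then also $\mathbb E_tw^2\lesssim\Delta\delta r^{d-2}$.

*Proof.* For either label, $|w|\le\min\{1,\delta/\|x\|^2\}$ and $|w|p_t=\Delta\chi(x/r)$. Hence, for $s\ge1$,

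$$\mathbb E_t|w|^s\le2\Delta\int_{B_r}\min\{1,\delta/\|x\|^2\}^{s-1}d\nu.$$

Polar coordinates give the three moment bounds. The event $w>a$ requires $Y=1$ and $\|X\|^2<\delta/a$, which gives the remaining bound. ∎

In an exponential family, the mean of a nonnegative statistic is log-convex up to the normalising constant. The next lemma is an approximate version for a linear family. Its error is a high moment of the score, which can be smaller than the very small means involved.

**Lemma 2.** Let $p_0,p_1,p_2$ be densities with $p_0=(1-w)p_1$ and $p_2=(1+w)p_1$, and suppose that $n\mathbb E_1w^2\le1/4$. Let $j\ge2$ be an integer. For every statistic $\varphi\in[0,3]$ of $n$ independent observations,

$$\mathbb E_1\varphi\le\sqrt{2\,\mathbb E_0\varphi\,\mathbb E_2\varphi}+A_j\,n\mathbb E_1w^{2j},$$

where $A_j$ depends only on $j$.

*Proof.* Let $w_i$ be the value of $w$ at the $i$-th observation, and let $\mathcal G=\{\sum_iw_i^2\le1/2\}$. On $\mathcal G$,

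$$p_0^{\otimes n}p_2^{\otimes n}=(p_1^{\otimes n})^2\prod_i(1-w_i^2)\ge\tfrac12(p_1^{\otimes n})^2.$$

The Cauchy–Schwarz inequality gives $\mathbb E_1[\varphi\mathbb 1_{\mathcal G}]\le\sqrt{2\,\mathbb E_0\varphi\,\mathbb E_2\varphi}$.

Rosenthal's (1970) inequality states that, for independent centred variables $\xi_i$ and $s\ge2$,

$$\mathbb E\Big|\sum_i\xi_i\Big|^s\le A'_s\Big\{\Big(\sum_i\mathbb E\xi_i^2\Big)^{s/2}+\sum_i\mathbb E|\xi_i|^s\Big\}.$$

Take $\xi_i=w_i^2-\mathbb E_1w^2$ and $s=2j-2$. Outside $\mathcal G$ we have $\sum_i\xi_i>1/4$. So $\mathbb P_1(\mathcal G^c)$ is at most a constant depending on $j$ times

$$(n\mathbb E_1w^4)^{j-1}+n\mathbb E_1w^{4j-4}.$$

By Hölder's inequality, the first term is at most $(n\mathbb E_1w^2)^{j-2}\,n\mathbb E_1w^{2j}\le n\mathbb E_1w^{2j}$. The second has the same bound, because $|w|\le1$ and $4j-4\ge2j$. ∎

### C.3 Main body of the lower bounds

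**Case (i).** Use the family (10) with $\delta=\varepsilon_1\psi_n$, for a small constant $\varepsilon_1$. Then $n\delta^{d/2}\le\varepsilon_1^{d/2}$. If $d\le2$, then $n\delta\le\varepsilon_1$. If $d\ge3$, then $n\delta^2r^{d-2}=n\delta^{(2\beta+d-2)/\beta}\le\varepsilon_1^2$. By Lemma 1, we can therefore fix $\varepsilon_1$ so that

$$n\mathbb E_1w^2\le1/4,\qquad A_{d+1}\,n\mathbb E_1w^{2d+2}\le\Delta/4.$$

The density $p_t$ is affine in $t$, so Lemma 2 applies with the score at $t=1$. If $|\mathbb E_t\varphi-t\Delta|\le\Delta/20$ held for each of $t=0,1,2$, it would give

$$0.95\,\Delta\le\sqrt{2\cdot0.05\cdot2.05}\,\Delta+0.25\,\Delta<0.71\,\Delta,$$

which is false. Hence

$$\max_{t\in\{0,1,2\}}|\mathbb E_t\varphi-t\Delta|>\Delta/20.\tag{11}$$

As $\eta_t(0)=t\Delta$, the worst-case bias of $T$ exceeds $\Delta/20-\kappa$. This is at least $\Delta/40\asymp\psi_n$ if $c_*\le\lambda\varepsilon_1/40$.

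**Case (ii).** Put $\ell=\log n$ and use the family (10) with

$$r=\min\Big\{\kappa^{1/\beta},\ \Big(\frac{\varepsilon_2}{n\kappa^2\ell}\Big)^{1/(d-2)}\Big\},$$

for a small constant $\varepsilon_2$. Since $\kappa\ge c_*\psi_n$, we have $(n\kappa^2)^{-\beta/(d-2)}\lesssim\psi_n\lesssim\kappa$. Thus $\Delta\gtrsim(n\kappa^2\ell)^{-\beta/(d-2)}$, and it suffices to show that the worst-case bias exceeds $\Delta/4$.

Suppose it does not. Then $\mathbb E_2\varphi-\mathbb E_1\varphi\ge\Delta/2$. Moreover $\Delta\le\kappa/2$, so $\mathbb E_t\varphi\le3\kappa$ for $t\in[1,2]$. With $S=\sum_iw_i$ and $u=\Delta/(30\kappa)$,

$$\frac d{dt}\mathbb E_t\varphi=\mathbb E_t[\varphi S]\le u\,\mathbb E_t\varphi+3\,\mathbb E_t(S-u)_+\le\frac\Delta{10}+3\,\mathbb E_t(S-u)_+.\tag{12}$$

Set $\theta=4\ell/u$, $\tau=\ell/(d\theta)$ and $S'=\sum_i\min\{w_i,\tau\}$. By Lemma 1,

$$\mathbb E_t(S-S')\le n\Delta(\delta/\tau)^{d/2}=n\Delta(120\,d\kappa/\lambda)^{d/2}\le\Delta/30,$$

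provided $c_*$ is small.

It remains to treat $S'$. For $x\le\theta\tau$ we have $e^x\le1+x+x^2+n^{1/d}\mathbb 1(x>1)$. Also $\mathbb E_t\min\{w,\tau\}\le0$. Therefore

$$\log\mathbb E_te^{\theta S'}\le\theta^2n\mathbb E_tw^2+n^{1+1/d}\,\mathbb P_t(w>1/\theta).$$

Note that $\theta\Delta=120\kappa\ell$. By Lemma 1, the first term is $O(n\kappa^2\ell^2r^{d-2})$, which is at most $\ell$ for small $\varepsilon_2$. By Lemma 1 again,

$$\mathbb P_t(w>1/\theta)\le\theta\Delta(\theta\delta)^{d/2}\lesssim(\kappa\ell)^{1+d/2}.$$

Since $\kappa\le n^{-2/d}$, the second term is $O(n^{-1/d}\ell^{1+d/2})$, which is at most $1$ for large $n$. Consequently,

$$\mathbb E_t(S'-u)_+\le\theta^{-1}e^{-\theta u}\,\mathbb E_te^{\theta S'}\le\frac{e\,\Delta}{120\,\kappa\ell n^3}\le\frac\Delta{30},$$

where we used $\kappa\ge c_*\psi_n\ge c_*n^{-1/2}$.

Thus $\mathbb E_t(S-u)_+\le\Delta/15$, and (12) bounds the derivative by $3\Delta/10$ on $[1,2]$. This contradicts $\mathbb E_2\varphi-\mathbb E_1\varphi\ge\Delta/2$.

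**Case (iii).** This case uses a different pair of hypotheses. For a small constant $\varepsilon_3\le1/120$, put

$$\rho=(\varepsilon_3/n)^{1/d},\qquad r=\rho\kappa^{-1/(d+2)},\qquad k=(r/\rho)^d\ge1,\qquad H=\lambda r^\beta.$$

Since $\kappa\ge\rho^2$, we have $r\le1$. Define

$$\eta_0(x)=H\chi(x/r)\|x\|^2/r^2,\qquad\eta_1(x)=H\chi(x/r)\rho^2/r^2.$$

Both functions are admissible in $\mathcal P$ and bounded by $H$. Using $\kappa k=k^{-2/d}$, their difference at the query is

$$D:=\eta_1(0)-\eta_0(0)=H\kappa k=\lambda\rho^\beta\kappa^{-(\beta-2)/(d+2)}.$$

Also $D\le\rho^2\le\kappa$. Suppose that the worst-case bias is at most $D/4$. Then $\mathbb E_1\varphi-\mathbb E_0\varphi\ge D/2$ and $\mathbb E_1\varphi\le3\kappa$.

Let $\mathcal A$ be the event that some observation in $B_\rho$ has label $1$. Then $\mathbb P_1(\mathcal A)\le n\rho^dD=\varepsilon_3D$. Let $N$ be the number of observations in $B_r$, a binomial variable with mean $\varepsilon_3k$.

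Outside $B_\rho$ we have $\eta_0\ge\eta_1$. On $B_r$ we have $1-\eta_0\ge(1-H)(1-\eta_1)$, and outside $B_r$ the two functions agree. So, off $\mathcal A$, the likelihood under $\eta_0$ is at least $(1-H)^N\ge1-HN$ times the likelihood under $\eta_1$. As $0\le\varphi\le3$,

$$\mathbb E_1\varphi-\mathbb E_0\varphi\le3\varepsilon_3D+H\,\mathbb E_1[\varphi N].\tag{13}$$

The binomial moment generating function gives $\mathbb E[Ne^N]\le e\,\varepsilon_3k\,e^{2\varepsilon_3k}$. Splitting according to whether $N\le k/30$, we obtain

$$\mathbb E_1[\varphi N]\le\frac k{30}\cdot3\kappa+3\,\mathbb E[Ne^{N-k/30}]\le\frac{\kappa k}{10}+3e\,\varepsilon_3k\,e^{-k/60}\le\frac{\kappa k}5.$$

The last step holds for all $k\ge1$ once $\varepsilon_3$ is small, because $\kappa k\ge k^{-2}$.

The right-hand side of (13) is therefore at most $3\varepsilon_3D+D/5<D/2$, a contradiction. Hence $\mathsf B_n(\kappa)\ge D/4$. ∎

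## D Proofs for Section 4.4

### D.1 Proof of Theorem 2

*Upper bound.* Write $\Lambda_y=\|\eta_y\|_\beta$. Applying Proposition 1 to each indicator $\mathbb 1(Y=y)$ shows that the nearest label has total bias $O(n^{-2/d})$.

Suppose that $\psi_{n,m}<n^{-2/d}$. Choose $k$ so that $h^\beta\asymp\psi_{n,m}$. Then $k\asymp mh^{2-2\beta}$, so $k\to\infty$ and $k=o(n)$. Let $W_y$ be the estimator $\hat\eta_{k,1}$ computed from $\mathbb 1(Y=y)$. Then $\sum_yW_y=1$. The normalised positive part $T_y=(W_y)_+/\sum_{y'}(W_{y'})_+$ satisfies

$$\sum_y|T_y-W_y|=2\sum_y(W_y)_-.$$

By Proposition 2 with $q=2$ and the Cauchy–Schwarz inequality, the total bias of $T$ is at most a constant times

$$\sum_y\big(\Lambda_yh^\beta+h\sqrt{\Lambda_y/k}+1/k\big)\lesssim h^\beta+h\sqrt{m/k}+m/k\lesssim h^\beta.$$

*Lower bound.* Let $M=m-1$ and $\delta=r^\beta=\varepsilon_1\psi_{n,m}$. For $t\in\{0,1,2\}^M$, set

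$$\eta_y(x)=\frac\lambda M\{\|x\|^2+t_y\delta\chi(x/r)\}\quad(y\le M),\qquad\eta_m=1-\sum_{y\le M}\eta_y\ge\tfrac12.$$

The Hölder norms sum to at most $2\le L$.

Fix $y\le M$ and all coordinates of $t$ except $t_y$. The score for $t_y$ vanishes except at the labels $y$ and $m$. At those labels it obeys the two pointwise relations in the proof of Lemma 1, now with $\Delta=\lambda\delta/M$. So Lemma 1 holds with this $\Delta$.

We have $n\delta^{d/2}\le\varepsilon_1^{d/2}$. If $d\le2$, then $n\Delta\le\varepsilon_1$. If $d\ge3$, then

$$n\Delta\delta r^{d-2}\le(n/m)\,\delta^{(2\beta+d-2)/\beta}\le\varepsilon_1^2.$$

The derivation of (11) therefore applies to $\varphi=T_y$. For at least one of the three values of $t_y$, the absolute bias of $T_y$ exceeds $\Delta/20$.

As in Assouad's method, average over uniform $t$ and sum over $y$. The average total bias is at least $M\Delta/60=\lambda\delta/60$. ∎

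### D.2 Proof of Proposition 3

*Lower bound.* Compare $\eta\equiv1/2$ with $\eta=1/2+\lambda r^\beta\chi(\cdot/r)$, where $r^d=1/(2n)$. The laws of the two samples are within total variation distance $n\lambda r^{\beta+d}=\lambda r^\beta/2$, while the targets differ by $\lambda r^\beta$. So every $T\in\mathcal T_0$ has bias at least $\lambda r^\beta/4$ under one of them.

*Upper bound.* We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. Then there is an algorithm which, given independent $u$-coins with unknown $u\in I$, outputs an $f(u)$-coin after $N$ tosses, and $N$ has exponential tails uniformly on $I$.

Split the sample into disjoint blocks of sizes $n_t=\lfloor n/(2t^2)\rfloor$, $t\ge1$. Let $W_t$ be $\hat\eta_{k_0,1}$ computed on block $t$, with $W_t=0$ if $n_t\le Vk_0$. There is a constant $Z_0\ge1$ with $|W_t|\le Z_0$. By Proposition 2, and trivially when $n_t\le Vk_0$,

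$$|\mathbb EW_t-\eta(0)|\lesssim(t^2/n)^{\beta/d}.$$

Toss the $t$-th coin with success probability $(W_t+Z_0)/(2Z_0)$. Feed these coins to the algorithm for $f(u)=Z_0(2u-1)$ on $I=f^{-1}([\epsilon,1-\epsilon])$. Let $T\in\mathcal T_0$ be the conditional probability, given $\mathcal D_n$, that the algorithm halts with output $1$.

The coins are unconditionally independent. Couple them, independently over $t$, with ideal coins of parameter $f^{-1}(\eta(0))$, so that the $t$-th pair differs with probability $O((t^2/n)^{\beta/d})$. The ideal run outputs $1$ with probability $\eta(0)$. Its event $\{N\ge t\}$ is independent of the $t$-th pair, and the two runs agree unless some pair with $t\le N$ differs. Therefore

$$|\mathbb ET-\eta(0)|\lesssim\sum_{t\ge1}\mathbb P(N\ge t)\,(t^2/n)^{\beta/d}\lesssim n^{-\beta/d}.\qquad∎$$
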